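# A first-passage proof of the Dassios–Zhang decompositions of two-parameter Poisson-Dirichlet random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(V_1,\dots,V_n)$ be the $n$ largest components of the $PD(\alpha,\theta)$ distribution, with $0<\alpha<1$. Dassios and Zhang derived exact simulation algorithms from two decompositions of this vector: one for all $\theta>-\alpha$, and a compound geometric one for positive integer $\theta/\alpha$. We give short proofs of both, starting from the stick-breaking definition. The compound geometric sum is read off the path of a stable subordinator, restarted each time it passes level one. For nonnegative integer $\theta/\alpha$, the proof also gives an exact algorithm that needs only Beta and uniform variables.

**Keywords:** two-parameter Poisson-Dirichlet distribution; exact simulation; first passage.

**MSC2020 subject classifications:** Primary 60G57, Secondary 60G51; 65C10.

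## 1 Introduction

The two-parameter Poisson-Dirichlet distribution describes the ranked pieces of a unit stick that is broken at independent Beta fractions.

**Definition 1.1** ([12, Definition 1]). *Let $0\le\alpha<1$ and $\theta>-\alpha$. Take independent $\tilde Y_i\sim\mathrm{Beta}(1-\alpha,\theta+i\alpha)$ and put $\tilde V_i=\tilde Y_i\prod_{j<i}(1-\tilde Y_j)$. Then $PD(\alpha,\theta)$ is the law of the decreasing rearrangement $(V_k)$ of $(\tilde V_i)$.*

The case $\alpha=0$ goes back to Kingman [9], and the general theory to Perman, Pitman and Yor [11, 12]. The mere existence of an exact sampler follows from the definition. We claim no novelty for this observation.

**Algorithm 1.2** (Stopped stick-breaking). Generate $\tilde V_1,\tilde V_2,\dots$ until the first $i\ge n$ at which $L_i=\prod_{j\le i}(1-\tilde Y_j)$ is smaller than the $n$-th largest piece so far. Output the $n$ largest pieces in decreasing order.

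*Proof.* No later piece exceeds $L_i$, so the output is $(V_1,\dots,V_n)$. The $n$-th largest piece is positive and nondecreasing in $i$. Also $L_i\downarrow0$ almost surely, because $\mathbb EL_i=\prod_{j\le i}\big(1-\frac{1-\alpha}{\theta+1+(j-1)\alpha}\big)\to0$. So the algorithm stops. □

For $0<\alpha<1$, Dassios and Zhang [4] prove much more. Their Theorems 2.2 and 2.3 describe the ranked vector explicitly, through the ratios of consecutive components and one remainder term, and their two algorithms sample from these descriptions. Their proofs combine several results of [12] with a density from [7] to compute the joint Laplace transform of $(1/V_1,\dots,1/V_n)$. The compound geometric law is recognised after multiplying a numerator and a denominator by a specially chosen integral. See [5] for later work on gamma and generalised gamma processes.

We prove both theorems on their full parameter ranges, without the joint transform or that multiplication. The main step is Lemma 2.3. When a stable subordinator first passes level one, either the crossing jump exceeds one and we stop, or it does not and we start again. The geometric variable of [4] counts the restarts, and its two kinds of summand are the positions just before and just after a crossing. The dependence on the other variables is only an exponential tilt.

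No property of $PD(\alpha,\theta)$ is assumed beyond Definition 1.1, but several ideas are borrowed. Lemma 2.1 is [12, Proposition 14], which [4] quotes; we include its proof, by the size-biased deletion argument of [11]. Theorem 2.2 rests on this change of measure, as it does in [4], and is reduced here to one change of variables. Related descriptions of the ratios and the remainder appear in [12, 6]. The auxiliary Gamma variable in Theorem 2.4 is a standard device [8], used in [4] in the form of an integral. Restarting at passages over level one is used in [3] to sample a truncated subordinator at a fixed time. Finally, the variable in Lemma 2.3 is, up to a shift by one, the Parisian time of a Bessel process, which is studied and simulated in [2]. Our contribution is the pathwise derivation of the decomposition, not the laws themselves.

Section 2 proves the decompositions, Section 3 deduces the algorithms, and Section 4 counts their steps.

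## 2 Decompositions of $1/V_k$

From now on $0<\alpha<1$, $\theta>-\alpha$ and $n\ge1$. Put
$$\kappa=\frac\theta\alpha+n,\qquad K=\Gamma(\theta+1)\Gamma(1-\alpha)^{\theta/\alpha},\qquad c=\Gamma(\alpha)\Gamma(1-\alpha)=\pi\csc(\pi\alpha).$$
For $r\in(0,1)^{n-1}$, with empty products equal to one, put
$$p_k=\prod_{j<k}r_j,\qquad s=p_1+\dots+p_n,\qquad b(r)=\prod_{j<n}(\theta+j\alpha)r_j^{\theta+j\alpha-1}.$$
Thus $b$ is the density of independent $\mathrm{Beta}(\theta+j\alpha,1)$ variables. For a random vector $R$ we write $P_k$ and $S$ in place of $p_k$ and $s$.

Under $\mathbb P$, let $(\tau_t)$ be the driftless subordinator with Lévy measure $\Lambda(dx)=\alpha x^{-\alpha-1}dx$. Let $\sigma_t$ be the sum of its jumps of size at most one up to time $t$. Then
$$\mathbb Ee^{-\lambda\tau_t}=e^{-t\Gamma(1-\alpha)\lambda^\alpha},\qquad \mathbb Ee^{-\lambda\sigma_t}=e^{-t(\psi(\lambda)-1)},\qquad \psi(\lambda):=1+\int_0^1(1-e^{-\lambda x})\Lambda(dx).$$
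Write $f(\cdot\mid t)$ for the density of $\sigma_t$. It exists because the Lévy measure is infinite and absolutely continuous [13, Theorem 27.7].

We use the strong Markov property and basic facts about Poisson processes. Among these is the Mecke formula [10, Chapter 4]: for a Poisson process $\Pi$ with diffuse $\sigma$-finite intensity $\eta$ and measurable $H\ge0$,
$$\mathbb E\sum_{x\in\Pi}H(x,\Pi\setminus\{x\})=\int\mathbb EH(x,\Pi)\,\eta(dx).$$

**Lemma 2.1** ([11, 12]). *Let $\Delta_1>\Delta_2>\cdots$ be the jumps of $(\tau_t)$ on $[0,1]$. Then*
$$d\mathbb P_{\alpha,\theta}:=\frac{K}{\Gamma(\theta/\alpha+1)}\,\tau_1^{-\theta}\,d\mathbb P$$
*defines a probability measure, under which $(\Delta_k/\tau_1)_{k\ge1}$ has law $PD(\alpha,\theta)$.*

*Proof.* The set $\Pi=\{\Delta_k\}$ is a Poisson process with intensity $\Lambda$ and sum $\tau_1$. Pick a point $\xi$ of $\Pi$ with probability proportional to its size. For measurable $\varphi,F\ge0$, the Mecke formula and the substitution $x=\tau_1v/(1-v)$ give
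$$
\begin{aligned}
\mathbb E\big[\tau_1^{-\theta}\varphi(\xi/\tau_1)F(\Pi\setminus\{\xi\})\big]
&=\mathbb E\Big[F(\Pi)\int_0^\infty\varphi\Big(\frac{x}{x+\tau_1}\Big)\frac{\alpha x^{-\alpha}\,dx}{(x+\tau_1)^{\theta+1}}\Big]\\
&=\alpha\,\mathbb E\big[\tau_1^{-\theta-\alpha}F(\Pi)\big]\int_0^1\varphi(v)v^{-\alpha}(1-v)^{\theta+\alpha-1}dv.
\end{aligned}\tag{2.1}
$$
Since $\theta+\alpha>0$,
$$\mathbb E\tau_1^{-\theta-\alpha}=\int_0^\infty\frac{z^{\theta+\alpha-1}e^{-\Gamma(1-\alpha)z^\alpha}}{\Gamma(\theta+\alpha)}dz=\frac{\Gamma(\theta/\alpha+1)}{\alpha\Gamma(\theta+\alpha)\Gamma(1-\alpha)^{\theta/\alpha+1}}.$$
So (2.1) with $\varphi=F=1$ gives $\mathbb E\tau_1^{-\theta}=\Gamma(\theta/\alpha+1)/K$, which is the first claim.

Now (2.1) says that, under $\mathbb P_{\alpha,\theta}$, the fraction $\xi/\tau_1$ is $\mathrm{Beta}(1-\alpha,\theta+\alpha)$. It also says that the remaining points are independent of this fraction and have the law of $\Pi$ under $\mathbb P_{\alpha,\theta+\alpha}$. By induction, successive picks without replacement, divided by $\tau_1$, have the law of $(\tilde V_i)$. Every point $x$ is eventually picked, because its chance at each step is at least $x/\tau_1$. Ranking the picks proves the second claim. □

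We may therefore take $V_k=\Delta_k/\tau_1$ under $\mathbb P_{\alpha,\theta}$. Put
$$W=\Delta_1^{-\alpha},\qquad Y=\Delta_n^{-\alpha},\qquad R_j=\frac{\Delta_{j+1}}{\Delta_j}\quad(j<n),\qquad \Sigma=\sum_{i>n}\frac{\Delta_i}{\Delta_n}.$$

**Theorem 2.2** ([4, Theorem 2.2]). *For $0<\alpha<1$ and $\theta>-\alpha$,*
$$\frac1{V_k}=\frac{S+P_n\Sigma}{P_k},\qquad k=1,\dots,n,\tag{2.2}$$
*and under $\mathbb P_{\alpha,\theta}$ the vector $(W,R,\Sigma)$ has density*
$$g(w,r,x)=\frac{K\alpha^{n-1}}{\Gamma(\theta/\alpha+1)}\,\frac{w^{\kappa-1}e^{-wp_n^{-\alpha}}f(x\mid wp_n^{-\alpha})}{(s+p_nx)^\theta}\prod_{j<n}r_j^{-(n-j)\alpha-1}$$
*for $w,x>0$ and $r\in(0,1)^{n-1}$. Equivalently, $(Y,R,\Sigma)$ has density*
$$\frac{K}{(s+p_nx)^\theta}\cdot b(r)\,\frac{y^{\kappa-1}e^{-y}}{\Gamma(\kappa)}\,f(x\mid y).\tag{2.3}$$

*Proof.* We have $\Delta_k=\Delta_1P_k$ and $\tau_1=\Delta_1(S+P_n\Sigma)$, which gives (2.2).

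Under $\mathbb P$, the points $\gamma_k=\Delta_k^{-\alpha}$ are the arrival times of a unit rate Poisson process. Given the first $n$, the later ones form a unit rate process on $(\gamma_n,\infty)$. Their images $\Delta_i/\Delta_n=(\gamma_n/\gamma_i)^{1/\alpha}$ then form a Poisson process on $(0,1)$ with intensity $\gamma_n\Lambda$. Hence $(\gamma_1,\dots,\gamma_n,\Sigma)$ has density $e^{-\gamma_n}f(x\mid\gamma_n)$ on $0<\gamma_1<\dots<\gamma_n$.

The substitution $\gamma_k=wp_k^{-\alpha}$ is triangular, with absolute Jacobian
$$\prod_{k=2}^n\frac{\alpha\gamma_k}{r_{k-1}}=(\alpha w)^{n-1}\prod_{j<n}r_j^{-(n-j)\alpha-1}.$$
Multiplying by the density in Lemma 2.1, where $\tau_1^{-\theta}=w^{\theta/\alpha}(s+p_nx)^{-\theta}$, gives $g$. For (2.3), substitute $w=yp_n^\alpha$ and use $\alpha^{n-1}\Gamma(\kappa)=\Gamma(\theta/\alpha+1)\prod_{j<n}(\theta+j\alpha)$. □

Formula (2.3) involves $(\sigma_t)$ at a Gamma time. For integer $\kappa$ this time is a sum of standard exponential times, and the next lemma treats one of them.

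**Lemma 2.3** (Restarting at level one). *Let $\nu$ be the law of $\sigma_\zeta$, where $\zeta$ is standard exponential and independent of $(\sigma_t)$. Then*
$$\nu=\sum_{j\ge0}\mu_0*\mu_1^{*j},$$
*where $\mu_0$ and $\mu_1$ are the measures on $(0,1)$ and $(1,2)$ given by*
$$\mu_0(dx)=\frac{x^{\alpha-1}}{c}\,dx,\qquad \mu_1(1+du)=\frac{u^{-\alpha}-u^\alpha}{c\,(1+u)}\,du.$$

*Proof.* Work under $\mathbb P$. Large and small jumps are independent and $\Lambda(1,\infty)=1$. So we may take $\zeta$ to be the time of the first jump of $(\tau_t)$ that exceeds one, and then $\sigma_\zeta=\tau_{\zeta-}$.

Let $\rho=\inf\{t:\tau_t>1\}$, so that $\rho\le\zeta$. Put $X=\tau_{\rho-}$ and $J=\tau_\rho-X$. The law of this pair is classical [1, Chapter III] and is found as follows. The measure $\int_0^\infty\mathbb P(\tau_t\in dx)\,dt$ has Laplace transform $\lambda^{-\alpha}/\Gamma(1-\alpha)$, so it equals $c^{-1}x^{\alpha-1}dx$. Apply the Mecke formula to the jump times and sizes, summing over jumps with $\tau_{t-}<1<\tau_t$. This gives
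$$\mathbb P(X\in dx,\,J\in d\ell)=c^{-1}x^{\alpha-1}dx\,\Lambda(d\ell),\qquad 0<x<1<x+\ell.\tag{2.4}$$
The total mass is $c^{-1}\int_0^1x^{\alpha-1}(1-x)^{-\alpha}dx=1$, so this is the whole law.

If $J>1$, then $\rho=\zeta$ and $\tau_{\zeta-}=X$. By (2.4), $\mathbb P(X\in dx,\,J>1)=\mu_0(dx)$.

If $J\le1$, then $\rho<\zeta$. By the strong Markov property at $\rho$, the variable $\tau_{\zeta-}$ is $\tau_\rho$ plus an independent variable with law $\nu$. By (2.4), for $0<u<1$,
$$
\begin{aligned}
\mathbb P(\tau_\rho\in1+du,\,J\le1)&=\frac{du}{c}\int_u^1\frac{\alpha x^{\alpha-1}\,dx}{(1+u-x)^{\alpha+1}}\\
&=\frac{du}{c\,(1+u)}\Big[\Big(\frac{x}{1+u-x}\Big)^{\alpha}\Big]_{x=u}^{x=1}=\mu_1(1+du).
\end{aligned}
$$

Thus $\nu=\mu_0+\mu_1*\nu$. The mass of $\mu_1$ is $\mathbb P(J\le1)<1$, so iterating this equation proves the lemma. □

To state the second decomposition, define for $\lambda\ge0$
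$$A(\lambda)=\int_0^1e^{-\lambda(1+u)}\frac{u^{-\alpha}-u^\alpha}{1+u}\,du,\qquad q(\lambda)=1-\frac{A(\lambda)}c,$$
and the probability densities on $(0,1)$
$$h_0(x\mid\lambda)=\frac{e^{-\lambda x}x^{\alpha-1}}{\int_0^1e^{-\lambda v}v^{\alpha-1}dv},\qquad h(u\mid\lambda)=\frac{e^{-\lambda(1+u)}}{A(\lambda)}\,\frac{u^{-\alpha}-u^\alpha}{1+u}.$$
Here $0<q(\lambda)<1$, since $1-q(\lambda)=\int e^{-\lambda x}\mu_1(dx)$.

**Theorem 2.4** ([4, Theorem 2.3]). *Let $0<\alpha<1$ and let $\theta/\alpha$ be a positive integer. Then*
$$m(z,r)=\frac{K}{\Gamma(\theta)}\,\frac{z^{\theta-1}e^{-zs}\,b(r)}{\psi(zp_n)^\kappa},\qquad z>0,\quad r\in(0,1)^{n-1},$$
*is a probability density. Let $(Z,R)$ have this density and put $\lambda=ZP_n$. Given $(Z,R)$, take the following variables, all independent, for $i=1,\dots,\kappa$:*

- *$N^{(i)}$, equal to $j\ge0$ with probability $q(\lambda)(1-q(\lambda))^j$;*
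- *$T_0^{(i)}$, with density $h_0(\cdot\mid\lambda)$;*
- *$T_j^{(i)}$ for $j\ge1$, where $T_j^{(i)}-1$ has density $h(\cdot\mid\lambda)$.*

*Then the first $n$ components of $PD(\alpha,\theta)$ satisfy*
$$\Big(\frac1{V_k}\Big)_{k\le n}\overset{law}{=}\Big(\frac{S}{P_k}+\frac{P_n}{P_k}\sum_{i=1}^\kappa\sum_{j=0}^{N^{(i)}}T_j^{(i)}\Big)_{k\le n}.\tag{2.5}$$

*Proof.* Integrate $y$ out of (2.3). Since $\kappa$ is an integer and $(\sigma_t)$ has stationary independent increments, $(R,\Sigma)$ has law $K(s+p_nx)^{-\theta}b(r)\,dr\,\nu^{*\kappa}(dx)$.

Given $(R,\Sigma)$, let $Z$ be Gamma with shape $\theta$ and rate $S+P_n\Sigma$. Its normalising constant cancels $(s+p_nx)^{-\theta}$, so $(Z,R,\Sigma)$ has law
$$\frac K{\Gamma(\theta)}z^{\theta-1}e^{-zs}b(r)\,dz\,dr\cdot e^{-\lambda x}\nu^{*\kappa}(dx),\qquad\lambda=zp_n.$$
For a measure $\mu$, write $\mu^\lambda(dx)=e^{-\lambda x}\mu(dx)$. This operation commutes with convolution, and $\nu^\lambda$ has mass $\int_0^\infty e^{-t\psi(\lambda)}dt=1/\psi(\lambda)$. Hence $(Z,R)$ has density $m$. Given $(Z,R)$, the variable $\Sigma$ is distributed as a sum of $\kappa$ independent terms, each with law proportional to
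$$\nu^\lambda=\sum_{j\ge0}\mu_0^\lambda*(\mu_1^\lambda)^{*j},$$
by Lemma 2.3. Now $\mu_0^\lambda$ is proportional to the law of $T_0^{(i)}$, and $\mu_1^\lambda$ is $1-q(\lambda)$ times the law of $T_1^{(i)}$. So each term has the law of $\sum_{j=0}^{N^{(i)}}T_j^{(i)}$, and (2.2) gives (2.5). □

**Remark 2.5.** Taking total masses in the last display gives
$$\psi(\lambda)\int_0^1e^{-\lambda x}x^{\alpha-1}dx=\pi\csc(\pi\alpha)-A(\lambda).$$
The proof in [4] needs this identity as an input. Here it is a consequence.

## 3 Exact simulation algorithms

We use rejection sampling in the following form. Suppose that a target law has density $Ka$ with respect to a proposal law, where $0\le a\le1$. Draw independent proposals and accept each with probability $a$. Then each trial succeeds with probability $1/K$, and the first accepted proposal has the target law.

The first two algorithms are those of [4]. The first calls an exact sampler for $f(\cdot\mid y)$. As in [4], where it is taken from [3], this subroutine is an input to the algorithm.

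**Algorithm 3.1** (Subordinator algorithm). For $0<\alpha<1$ and $\theta\ge0$, the following steps produce an exact sample of $(V_1,\dots,V_n)$.

1. Draw $R\sim b$ and $Y\sim\mathrm{Gamma}(\kappa,1)$ independently.
2. Draw $\Sigma\sim f(\cdot\mid Y)$.
3. With probability $(S+P_n\Sigma)^{-\theta}$, output $\big(P_k/(S+P_n\Sigma)\big)_{k\le n}$. Otherwise return to Step 1.

*Proof.* Since $S\ge1$ and $\theta\ge0$, this is rejection sampling from (2.3). Apply (2.2). □

**Algorithm 3.2** (Compound geometric algorithm). For $0<\alpha<1$ and positive integer $\theta/\alpha$, the following steps produce an exact sample of $(V_1,\dots,V_n)$.

1. Draw $R\sim b$ and $Z\sim\mathrm{Gamma}(\theta,1)$ independently. Accept them with probability $e^{-Z(S-1)}\psi(ZP_n)^{-\kappa}$, repeating until acceptance. Put $\lambda=ZP_n$.
2. For $i=1,\dots,\kappa$, draw the geometric variable $N^{(i)}$ with parameter $q(\lambda)$.
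3. Obtain each $T_0^{(i)}$ by proposing $x\sim\mathrm{Beta}(\alpha,1)$ and accepting with probability $e^{-\lambda x}$.
4. Obtain each $T_j^{(i)}=1+u$, $1\le j\le N^{(i)}$, by proposing $u\sim h(\cdot\mid0)$ and accepting with probability $e^{-\lambda u}$.
5. Output the reciprocals of the entries on the right of (2.5).

*Proof.* Since $S\ge1$ and $\psi\ge1$, Step 1 is rejection sampling from $m$. Steps 3 and 4 are rejection sampling from $h_0(\cdot\mid\lambda)$ and $h(\cdot\mid\lambda)$. Apply Theorem 2.4. □

The proposal in Step 4 is supplied by the proof of Lemma 2.3. By (2.4), the passage pair can be generated from two independent variables:
$$X\sim\mathrm{Beta}(\alpha,1-\alpha),\qquad U\sim\mathrm{Uniform}(0,1),\qquad J=(1-X)U^{-1/\alpha}.\tag{3.1}$$
Given $J\le1$, the variable $X+J-1$ has density $h(\cdot\mid0)$.

We can also use the pairs (3.1) directly. This removes the subroutine of Algorithm 3.1 and the evaluation of the integrals $\psi$ and $A$ in Algorithm 3.2.

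**Algorithm 3.3** (First-passage algorithm). For $0<\alpha<1$ and $\theta/\alpha\in\{0,1,2,\dots\}$, the following steps produce an exact sample of $(V_1,\dots,V_n)$.

1. Draw $R\sim b$.
2. Draw independent pairs $(X,J)$ by (3.1) until $\kappa$ of them have $J>1$. Let $\Sigma$ be the sum of $X+J\mathbb 1_{\{J\le1\}}$ over all the pairs drawn in this step.
3. With probability $(S+P_n\Sigma)^{-\theta}$, output $\big(P_k/(S+P_n\Sigma)\big)_{k\le n}$. Otherwise return to Step 1.

*Proof.* Cut the sequence of pairs after each one with $J>1$. The $\kappa$ blocks are independent, and the sum over each block has law $\sum_j\mu_0*\mu_1^{*j}=\nu$. So $(R,\Sigma)$ has the same proposal law as in Algorithm 3.1. □

## 4 Complexity

**Proposition 4.1.** *On their stated parameter ranges, Algorithms 3.1, 3.2 and 3.3 each draw $R$ an average of $K$ times. Algorithm 3.3 draws an average of $K\kappa\,\pi\alpha/\sin(\pi\alpha)$ pairs $(X,J)$.*

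*Proof.* By (2.3) and the formula for $m$, each outer trial succeeds with probability $1/K$. Since $\mathbb P(J>1)=\mu_0(0,1)=1/(c\alpha)$, one trial of Algorithm 3.3 uses $\kappa c\alpha$ pairs on average. Wald's identity gives the total. □

We report no new experiments, but the first formula can be compared with those of [4]. For $\alpha=\frac12$ and $\theta=\frac12,1,\frac32$, it gives $K=\pi/2,\ \pi,\ 3\pi^2/4$. These round to $2$, $3$ and $7$, the average numbers of Gamma variables recorded in [4, Table 8].

## References

[1] Jean Bertoin, *Lévy processes*, Cambridge University Press, 1996.

[2] Angelos Dassios, Jia Wei Lim, and Yan Qu, *Azéma martingales for Bessel and CIR processes and the pricing of Parisian zero-coupon bonds*, Math. Finance **30** (2020).

[3] Angelos Dassios, Jia Wei Lim, and Yan Qu, *Exact simulation of a truncated Lévy subordinator*, ACM Trans. Model. Comput. Simul. **30** (2020), no. 3, Art. 17.

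[4] Angelos Dassios and Junyi Zhang, *Exact simulation of two-parameter Poisson-Dirichlet random variables*, Electron. J. Probab. **26** (2021), article no. 5, 1–20.

[5] Angelos Dassios and Junyi Zhang, *Exact simulation of Poisson-Dirichlet distribution and generalised gamma process*, Methodol. Comput. Appl. Probab. **25** (2023), no. 2, Art. 64.

[6] Yuguang F. Ipsen and Ross A. Maller, *Generalised Poisson-Dirichlet distributions and the negative binomial point process*, arXiv:1611.09980.

[7] Lancelot F. James, *Stick-breaking Pitman-Yor processes given the species sampling size*, arXiv:1908.07186.

[8] Lancelot F. James, Antonio Lijoi, and Igor Prünster, *Posterior analysis for normalized random measures with independent increments*, Scand. J. Stat. **36** (2009), 76–97.

[9] John F. C. Kingman, *Random discrete distributions*, J. Roy. Statist. Soc. Ser. B **37** (1975), 1–15.

[10] Günter Last and Mathew Penrose, *Lectures on the Poisson process*, Cambridge University Press, 2017.

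[11] Mihael Perman, Jim Pitman, and Marc Yor, *Size-biased sampling of Poisson point processes and excursions*, Probab. Theory Related Fields **92** (1992), 21–39.

[12] Jim Pitman and Marc Yor, *The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator*, Ann. Probab. **25** (1997), 855–900.

[13] Ken-iti Sato, *Lévy processes and infinitely divisible distributions*, Cambridge University Press, 1999.
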